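# Tight Update-Time Bounds for Accuracy-Based Fitness on Learning Classifier Systems With Optimally Ordered Training Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The accuracy-based learning classifier system (XCS) selects rules by a learned fitness. Sugawara and Nakata proved that a better rule has the higher fitness, for all initial values, once both rules have been updated $\theta_F$ times. Their proof replaces rewards by expectations, and their $\theta_F$ is independent of the input length $d$. We determine the cost of this guarantee under the actual binary rewards, for the worst training set presented in its best order. As in their work, the fitness uses the absolute accuracy. Separating accurate rules from all rules of quality at most $1-\delta$ takes $\Theta(d/\delta)$ updates per rule, for $2^{-d/8}\le\delta\le0.1$. Ranking all inaccurate rules whose qualities differ by at least $\Delta$ takes $\Theta(d\Delta^{-2}\log(1/\Delta))$ updates, and it is impossible unless the learning rate is $O(\Delta^2/d)$. The latter result assumes large $d$, small $\Delta\ge d^{-O(1)}$, a fixed accuracy function whose tolerance excludes inaccurate rules, and orders that present all examples equally often in the long run. A lower bound of $\Omega(d/\Delta^2)$ remains for arbitrary orders and for any choice from an exponentially long prescribed list of update schemes. The key step is a converse to the mean-field approximation: a correct ranking forces short averages of the actual rewards to stay near their expectations.

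**INDEX TERMS** Accuracy-based fitness, learning classifier system, lower bound, training order.

## I. INTRODUCTION

Learning classifier systems evolve condition-action rules, each covering a part of the input space. XCS [1], [2] learns a reward prediction for every rule, estimates the error of that prediction, and converts the error into a fitness. A genetic algorithm then prefers rules with high fitness. This is useful only if the order of the fitness values reflects the order of the rule qualities.

Sugawara and Nakata [3] gave a strong guarantee of this kind. After a finite update time $\theta_F$, the *smallest* possible fitness of a better rule exceeds the *largest* possible fitness of a worse one. The guarantee covers all rules, all initial values, and unequal update times. They observed that $\theta_F$ grows for low-quality rules, and they proposed reducing it by tuning the accuracy parameters $\alpha$ and $\nu$. Their analysis is mean-field: each reward-dependent term is replaced by its expectation. The related work can be grouped as follows.

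- **Theory of XCS.** The mean-field equations come from the learning optimality theory [4], which derives a learning rate independent of the input length. Facetwise models bound the population size and learning time under random inputs [5].

- **Ordering the data.** Experience replay changes the order in which XCS sees its inputs [6]. In herding and stochastic gradient descent, carefully balanced orders provably outperform random ones [7], [8].

- **Summarizing the data.** Liberty *et al.* [9] bounded the size of any summary that estimates the frequencies of all conjunctions of a given length. Carlson *et al.* [10] obtained an optimal bound for graph cuts by showing that graphs with very similar cuts share many edges.

These results leave open how far the guarantee of [3] extends to the actual rewards. With independent inputs it almost surely fails, because an inaccurate rule eventually receives arbitrarily long runs of equal rewards. A designed order can avoid such runs. It can also beat the usual sampling bound: for a fixed number of rules, $O(\Delta^{-1}\log(1/\Delta))$ updates resolve a quality gap $\Delta$ (Section IV). Statistical lower bounds therefore do not answer the question.

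We let a teacher who knows the whole training set choose its order, and we prove three results for the worst training set on $d$ bits.

1. Separating accurate rules from rules of quality at most $1-\delta$ takes $\Theta(d/\delta)$ updates, for $2^{-d/8}\le\delta\le0.1$ (Theorem 1).
2. Ranking inaccurate rules takes $\Omega(d/\Delta^2)$ updates under every order. This holds even if the teacher also picks the update scheme from a prescribed list of $2^{cd/\Delta^2}$ schemes, for a small constant $c$ (Theorem 2).
3. For the scheme of [3], the exact order is $\Theta(d\Delta^{-2}\log(1/\Delta))$, and the largest workable learning rate is $\Theta(\Delta^2/d)$. Here the accuracy function is fixed as in Section III-A, and all examples must be presented equally often in the long run (Theorem 3).

Results 2 and 3 assume that $d$ is large and $d^{-K}\le\Delta\le\Delta_0$, for any fixed $K$ and a small constant $\Delta_0$.

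The rates $d/\delta$ and $d/\Delta^2$ are familiar from learning with random samples. The construction for Theorem 1 follows the unseen-example argument of [11] and resembles one in [9]. Lemma 4 adapts the argument of [10] to hypergraphs. The main new ingredients are Lemmas 5 and 6. They show that the teacher cannot exploit the nonlinearity of XCS to obtain a correct ranking from unrepresentative rewards.

Section II describes XCS and the tools that we use. Section III proves the bounds. Section IV discusses their scope, and Section V concludes.

## II. XCS AND EARLIER RESULTS

### A. XCS FRAMEWORK

#### 1) RULE FORMAT

A *problem* is a nonempty set $D$ of examples $(x,y)$, with distinct inputs $x\in\{0,1\}^d$ and classes $y\in\{\pm1\}$. A rule has a condition in $\{0,1,\#\}^d$, where # matches either bit. We consider only rules that match at least one example.

We fix the action to $+1$ and rescale the rewards, so that the reward is $1$ if $y=+1$ and $0$ otherwise. Steps that execute the other action do not update these rules and are omitted.

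The *accuracy* $\phi$ of a rule is the fraction of its matched examples with class $+1$. As in [3], accuracies $\phi$ and $1-\phi$ are equally good, so the *quality* is $Q=\max\{\phi,1-\phi\}$. A rule is *accurate* if $Q=1$ and *inaccurate* if $Q\le1-\delta$. The value $1-\delta$ is the boundary $\phi'_{\max}$ of [3].

#### 2) MECHANISM

A *schedule* is any infinite sequence of examples from $D$. It is *fair* if every example has limiting frequency $1/|D|$. In particular, all training by epochs is fair, whatever order is used in each epoch.

A rule is updated whenever it matches the presented example. Let $r_n$ be its $n$th reward, let $\beta\in(0,1)$ be the learning rate, and put $\lambda=1-\beta$. Its prediction, prediction error, and fitness follow

$$p_n=\lambda p_{n-1}+\beta r_n,\tag{1}$$

$$\epsilon_n=\lambda\epsilon_{n-1}+\beta e_n,\qquad e_n=|r_n-p_{n-1}|,\tag{2}$$

$$F_n=\lambda F_{n-1}+\beta\kappa(\epsilon_n).\tag{3}$$

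The absolute accuracy is

$$\kappa(\epsilon)=\begin{cases}1&\text{if }\epsilon<\epsilon_0,\\ \alpha(\epsilon/\epsilon_0)^{-\nu}&\text{otherwise,}\end{cases}\tag{4}$$

where $\alpha,\epsilon_0\in(0,1)$ and $\nu>0$. The values at $n=0$ are written $p_I,\epsilon_I,F_I$. The symbol $\epsilon_0$ always denotes the error tolerance.

### B. TOOLS

We use three published results.

- **Hoeffding's inequality [12].** Draw $j$ values without replacement from a finite population of zeros and ones with mean $\phi$. Their sum differs from $j\phi$ by more than $t$ with probability at most $2\exp(-2t^2/j)$.

- **Bonami's lemma [13, Ch. 9].** A multilinear polynomial $X$ of degree at most $j$ in independent uniform signs satisfies $\mathbb EX^4\le9^j(\mathbb EX^2)^2$. Hölder's inequality then gives
$$\mathbb E|X|\ge3^{-j}(\mathbb EX^2)^{1/2}.\tag{5}$$

- **The Steinitz lemma [14].** Finitely many vectors of norm at most $1$ that sum to zero in an $N$-dimensional normed space can be ordered so that every partial sum has norm at most $N$.

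## III. ANALYSIS

### A. PREPARATION

#### 1) ASSUMPTIONS

1. The rule-variables follow (1)–(4) exactly. Only Theorem 2 allows other update schemes.
2. The initial values range over $p_I,\epsilon_I\in[0,1]$ and $F_I\in[\kappa(1),1]$, as in [3].
3. We have $0<\delta\le0.1$.
4. When two inaccurate rules are compared under (1)–(4), the parameters $\delta,\alpha,\nu,\epsilon_0$ are fixed, and $\epsilon_0<2\delta(1-\delta)$.

The last inequality says that the limiting mean-field error of every inaccurate rule exceeds the tolerance. It holds in all three settings of [3, Table 1], and it implies $\epsilon_0<0.18$.

Unless stated otherwise, constants may depend on these fixed parameters and on the exponent $K$. They never depend on $d$, $\Delta$, $\beta$, or the schedule.

#### 2) BASIC INSIGHT

The prediction error is an exact linear function of the sequence $p_n(1-p_n)$. Put

$$w_n=p_n(1-p_n),\qquad v_n=\epsilon_n-w_n/\lambda,\qquad\gamma=1+1/\lambda.$$

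**Lemma 1:** *For every binary reward sequence,*

$$v_n=\lambda v_{n-1}+\beta w_{n-1},\tag{6}$$

$$v_n=\lambda^2v_{n-1}+\lambda\beta\epsilon_{n-1}.\tag{7}$$

*Proof:* We first show that $w_n=\lambda^2w_{n-1}+\lambda\beta e_n$. If $r_n=0$, then $e_n=p_{n-1}$ and
$$w_n=\lambda p_{n-1}\bigl(\lambda(1-p_{n-1})+\beta\bigr),$$
as required. The case $r_n=1$ is symmetric. Together with (2), this gives $v_n=\lambda(\epsilon_{n-1}-w_{n-1})$. Eliminating $\epsilon_{n-1}$ yields (6), and eliminating $w_{n-1}$ yields (7). $\square$

The upper bounds in this section use the following fair schedule.

**Lemma 2:** *Choose a uniformly random permutation of $D$ and repeat it forever. With probability at least $1-3\cdot4^{-d}$, both of the following hold.*

*(a) For every rule, the sum of $r_n-\phi$ over any $j$ consecutive updates has absolute value at most $\sqrt{2dj}$.*

*(b) Every inaccurate rule receives both rewards in any $R=\lceil4d/\delta\rceil$ consecutive updates.*

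*Proof:* The rewards of a rule are periodic, with one period for each pass over its matched examples. Over a full period the centered rewards sum to zero, and an inaccurate rule receives both rewards. It thus suffices to consider intervals shorter than a period. Each such interval is a sample without replacement.

There are at most $3^d$ rules, $2^d$ starting positions, and $2^d$ lengths. By Hoeffding's inequality, (a) fails with probability at most $2\cdot12^d\exp(-4d)$.

For an inaccurate rule, a given interval of length $R$ is constant with probability at most $2(1-\delta)^R$. Hence (b) fails with probability at most $2\cdot6^d\exp(-4d)$. The two failure probabilities sum to at most $3\cdot4^{-d}$. $\square$

#### 3) GOAL

We say that one rule *dominates* another *after $\theta$ updates* if

$$F^{(1)}_{n_1}>F^{(2)}_{n_2}\quad\text{for all initial values and all }n_1,n_2\ge\theta.$$

Following [3, Theorems 2 and 3], we consider two conditions.

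- **Condition A.** Every accurate rule dominates every inaccurate rule after $\theta$ updates.
- **Condition B.** Whenever two inaccurate rules have $Q_1\ge Q_2+\Delta$, the first dominates the second after $\theta$ updates.

The least feasible $\theta$ is the counterpart of $\theta_F$ for actual rewards. We determine its order for the worst problem and the best schedule.

### B. DERIVATION

#### 1) ACCURATE RULES VERSUS INACCURATE RULES

**Theorem 1:** *Let $2^{-d/8}\le\delta\le0.1$.*

*(i) There is a problem on which Condition A fails for all $\theta\le d/(40\delta)$, for every schedule and all $\beta,\epsilon_0,\alpha,\nu$.*

*(ii) Fix $\beta$ and $\alpha$, and set $\epsilon_0=\beta^2\lambda^R$ with $R=\lceil4d/\delta\rceil$. Every problem has a fair schedule satisfying Condition A with $\theta=O(d/\delta)$. The implied constant depends only on $\beta$ and $\alpha$.*

*Proof:* (i) Let $b$ be the largest integer with $2^{b+1}+1\le1/\delta$, and put $a=\lfloor d/4\rfloor-b$. Then $2^b>1/(5\delta)$ and $b+1\le d/8$, so $a\ge d/8$. It suffices to refute Condition A for $\theta=2^ba$.

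Each class has $2^{b+1}a$ examples, indexed by an address $z\in\{0,1\}^b$ and a number $i\in\{1,\dots,2a\}$. The input has one field of $2b+2a$ bits for each class. In the field of its own class, example $(z,i)$ contains $z$, the complement of $z$, and the $i$th unit vector. All its other bits are zero.

Stop the schedule as soon as one class has been presented $\theta$ times. The other class has been presented fewer than $2^ba$ times. Hence one of its addresses has at least $a$ unseen examples. Choose $a$ of them.

Consider two rules that have # outside the field of this other class. The first requires the entire field to be zero, so it is accurate. The second requires zero exactly where all the chosen examples are zero. It matches the examples of the first rule and the $a$ chosen examples, and no others. Its minority fraction is $1/(2^{b+1}+1)\ge\delta$, so it is inaccurate.

The two rules have received the same $\theta$ rewards. With equal initial values, they have equal fitness.

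(ii) Use a schedule from Lemma 2. A change of reward, $r_i\ne r_{i-1}$, gives $e_i\ge\beta$ and hence $\epsilon_i\ge\beta^2$. By Lemma 2(b), every inaccurate rule therefore has $\epsilon_n\ge\beta^2\lambda^R$ and $\kappa(\epsilon_n)\le\alpha$ for $n\ge R$.

An accurate rule has $e_n\le\lambda^{n-1}$, so $\epsilon_n\le(n+1)\lambda^{n-1}$. It has $\kappa(\epsilon_n)=1$ from some time $O(R)$ onward.

After $j$ further updates, the accurate rule has fitness at least $1-\lambda^j$, and the inaccurate rule has fitness at most $\alpha+\lambda^j$. Choose $j$ with $\lambda^j<(1-\alpha)/2$. $\square$

#### 2) A SUFFICIENT CONDITION AMONG INACCURATE RULES

**Lemma 3:** *There is a constant $c_0\in(0,1/50]$ with the following property. Let $\Delta,\beta\le1/2$ and $\tau=c_0\Delta$. Suppose that each rule in some set satisfies $|p_n-\phi|\le\tau+\lambda^n$ for all $n$ and $p_I$. Then Condition B holds within this set with $\theta=O(\beta^{-1}\log(1/\Delta))$.*

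*Proof:* Take two inaccurate rules with $Q_1\ge Q_2+\Delta$. Put $q=Q_1-1/2\ge\Delta$ and $T=\lceil\beta^{-1}\ln(1/\tau^2)\rceil$.

For $n\ge T$, both rules have $|p_n-\phi|\le2\tau$. Since $|1-2\phi|\le2q$,
$$|w_n-\phi(1-\phi)|\le4\tau q+4\tau^2\le8\tau q.$$
Since $v_T\in[-1/2,1]$, equation (6) gives $|v_n-\phi(1-\phi)|\le9\tau q$ for $n\ge2T$. Therefore
$$|\epsilon_n-\gamma\phi(1-\phi)|\le25\tau q\qquad(n\ge2T).$$

The centers of these two ranges differ by
$$\gamma(Q_1-Q_2)(Q_1+Q_2-1)\ge2\Delta q.$$
The ranges are thus separated by at least $\Delta q\ge\Delta^2$, and the better rule has the smaller error. Both centers are at least $2\delta(1-\delta)$, so both ranges lie above $\epsilon_0$ if $c_0$ is small.

On $[\epsilon_0,1]$, the slope of $\kappa$ is at most a negative constant. The ranges of $\kappa(\epsilon_n)$ are therefore separated by $\Omega(\Delta^2)$. By (3), the fitness ranges separate after another $O(\beta^{-1}\log(1/\Delta))$ updates. $\square$

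To apply the lemma, let $S_j$ be the sum of $r_i-\phi$ over the latest $\min\{j,n\}$ updates. Expanding (1) gives

$$p_n-\phi=\lambda^n(p_I-\phi)+\beta^2\sum_{j\ge1}\lambda^{j-1}S_j.\tag{8}$$

#### 3) A FAMILY OF HARD PROBLEMS

Fix an integer $K\ge1$ and put $\ell=2K+3$. Let $d$ be large and let $d^{-K}\le\eta\le1/(20\cdot3^\ell)$. Define

$$m=\Bigl\lfloor\frac d{4\ell}\Bigr\rfloor,\qquad k=\bigl\lfloor(20\cdot3^\ell\eta)^{-2}\bigr\rfloor,\qquad M=mk=\Theta(d/\eta^2).\tag{9}$$

For large $d$, we have $m\ge512$ and $1\le k\le m^{\ell-2}$.

Write $[m]=\{1,\dots,m\}$. Let $\mathcal E$ consist of the sets $E\subseteq[m]^\ell$ that have exactly $k$ tuples with each first coordinate. Every $E\in\mathcal E$ defines a problem $D_E$.

The input contains $\ell$ blocks of $2m$ bits, each indexed by $[m]\times\{\pm1\}$. The blocks use at most $d/2$ bits. There are two kinds of examples.

- **Test examples.** There is one for each $(i_1,\dots,i_\ell)\in E$ and each $(a_1,\dots,a_\ell)\in\{\pm1\}^\ell$. It has a one at position $(i_j,a_j)$ of block $j$ for every $j$, and zeros elsewhere. Its class is $a_1\cdots a_\ell$.

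- **Core examples.** There are $6M$ of class $+1$ and $3M$ of class $-1$, the same for all $E$. They are zero on the blocks. Each class is split into $O(\log M)$ groups, of sizes $1,2,4,\dots$ and a remainder, so that unions of groups attain every size. Every group has its own indicator bit. Another $O(\log M)$ bits make the inputs distinct.

The additional bits fit, because $\log M=O(\log d)$. At most $(2m)^\ell+9M\le m^{2\ell}$ different examples occur in the whole family.

We use two kinds of rules.

- **Test rules.** For $u=(u^1,\dots,u^\ell)\in(\{\pm1\}^m)^\ell$, the rule $u$ requires zero at every position $(i,-u^j_i)$ of every block $j$. It has # elsewhere. It matches the core and exactly one test example per tuple, so its accuracy is
$$\phi_E(u)=0.65+\frac{P_E(u)}{20M}\in[0.6,0.7],\qquad P_E(u)=\sum_{(i_1,\dots,i_\ell)\in E}u^1_{i_1}\cdots u^\ell_{i_\ell}.\tag{10}$$

- **Calibration rules.** These require zero on all blocks and on selected group bits. For $3M\le j\le6M$, such a rule can match exactly $j$ positive and $6M-j$ negative examples. Hence every multiple of $1/(6M)$ in $[1/2,1]$ is the accuracy of a calibration rule.

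The *orbit* of $u$ consists of the $2^\ell$ test rules $(\pm u^1,\dots,\pm u^\ell)$. Every example is matched by some rule of each orbit. This gives the following property, which handles asynchronous updates:

$$\text{any }2^\ell t\text{ consecutive examples update some rule of each orbit at least }t\text{ times.}\tag{11}$$

The next lemma shows that no short summary determines the accuracies of the test rules.

**Lemma 4:** *Assign to each $E\in\mathcal E$ one of at most $m^{M/3}$ summaries. Then there are $E,E'$ with the same summary, and an orbit, such that $|\phi_E(u)-\phi_{E'}(u)|>2\eta$ for every $u$ in that orbit.*

*Proof:* Some summary is shared by a fraction at least $m^{-M/3}$ of $\mathcal E$. Fix a set $E$ with this summary.

A uniformly random $E'\in\mathcal E$ contains any $t$ given tuples with probability at most $(k/m^{\ell-1})^t\le m^{-t}$. A union bound over subsets of $E$ gives
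$$\Pr\bigl[|E\cap E'|\ge M/2\bigr]\le2^Mm^{-M/2}<m^{-M/3}.$$
Hence some $E'$ with the same summary has $|E\triangle E'|>M$.

Write
$$P_E(u)-P_{E'}(u)=\sum_{i=1}^mu^1_iX_i(u^2,\dots,u^\ell).$$
Each $X_i$ is a sum of $t_i\le2k$ distinct signed monomials of degree $\ell-1$, and $\sum_it_i>M$. For uniformly random signs, (5) gives
$$\mathbb E\sum_i|X_i|\ge3^{1-\ell}\sum_i\sqrt{t_i}\ge\frac{3^{1-\ell}M}{\sqrt{2k}}.$$
Choose $u^2,\dots,u^\ell$ that attain at least this value, and let $u^1_i$ be the sign of $X_i$. By (9) and (10),
$$\phi_E(u)-\phi_{E'}(u)\ge\frac{3^{1-\ell}}{20\sqrt{2k}}\ge\frac{3\eta}{\sqrt2}>2\eta.$$
Within an orbit, this difference changes only by its sign. $\square$

#### 4) A LOWER BOUND FOR ARBITRARY UPDATE SCHEMES

A *scheme* is any function that assigns a real fitness to a rule, given its condition and the examples presented so far. It has no other access to the problem. Equations (1)–(4) with specified parameters and initial values form a scheme. So does the relative-accuracy fitness that a rule would obtain if it were added to a prescribed population.

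For schemes, we read Condition B as comparing two rules only at a common step at which both have had at least $\theta$ updates. This weaker requirement strengthens the lower bound.

**Theorem 2:** *For every integer $K\ge1$, there are $c,\Delta_0,d_0>0$, depending only on $K$, with the following property. Let $d\ge d_0$ and $d^{-K}\le\Delta\le\Delta_0$. For every list of at most $2^{cd/\Delta^2}$ schemes, there is a problem on which no listed scheme satisfies Condition B with $\theta\le cd/\Delta^2$, under any schedule.*

*Proof:* Take $\eta=\Delta$ and $\theta=\lfloor M/(18\ell2^\ell)\rfloor$. Choose $c$ so that $cd/\Delta^2\le\theta$. Suppose that, for every $E$, some listed scheme and some schedule satisfy Condition B on $D_E$ with this $\theta$.

Run that schedule for $2^\ell\theta$ steps. Let $U$ be the set of test rules that have had at least $\theta$ updates, and let $f(u)$ be their current fitness.

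Put $a_j=0.6+j\Delta$ for $0\le j\le\lfloor0.1/\Delta\rfloor$. Among the rules of $U$ with accuracy at least $a_j$, select one of least fitness, and call that fitness $f_j$. If there is no such rule, put $f_j=\infty$.

The summary of $E$ has three parts.

- The scheme, with at most $2^M$ possibilities.
- The presented examples, with at most $(m^{2\ell})^{2^\ell\theta}\le m^{M/9}$ possibilities.
- The selected rules, with at most $(2^{\ell m}+1)^{1/\Delta}\le2^M$ possibilities. Here we use $k\ge2\ell/\Delta$, which holds if $\Delta_0$ is small.

Since $m\ge512$, there are at most $m^{M/3}$ summaries.

The summary determines $U$, $f$, and all $f_j$. It thus determines $j(u)=\max\{j:f(u)\ge f_j\}$ for each $u\in U$. Condition B gives $\phi_E(u)>a_{j(u)}-\Delta$. Maximality of $j(u)$, together with $\phi_E(u)\le0.7$, gives $\phi_E(u)<a_{j(u)}+\Delta$.

Consequently, sets $E,E'$ with the same summary have $|\phi_E(u)-\phi_{E'}(u)|<2\Delta$ on $U$. By (11), $U$ meets every orbit. This contradicts Lemma 4. $\square$

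The bound is optimal for general schemes. Estimate $\phi$ by the mean $\hat\phi$ of the received rewards, as the supervised classifier system UCS does [15], and use $\max\{\hat\phi,1-\hat\phi\}$ as the fitness. By Lemma 2(a), any $\theta>8d/\Delta^2$ then suffices.

#### 5) A CONVERSE TO THE MEAN-FIELD APPROXIMATION

For (1)–(4), we seek the stronger conclusion that $1/\beta$ itself is $\Omega(d/\Delta^2)$. Truncating the history does not prove this. Rewards older than $1/\beta$ still carry constant total weight, so they could affect the fitness by much more than $\Delta$.

We instead show that a nearly constant fitness forces every window of about $2/\beta$ rewards to reveal $\phi$. Put

$$L=\lceil1/\beta\rceil,\qquad A_n=\frac{\sum_{i,j=0}^{L-1}\lambda^{i+j}r_{n-i-j}}{\sum_{i,j=0}^{L-1}\lambda^{i+j}},\qquad g(\phi)=\kappa\bigl(\gamma\phi(1-\phi)\bigr).\tag{12}$$

In Lemmas 5 and 6, constants depend only on $\alpha,\nu,\epsilon_0$. "Eventually" means for all sufficiently large $n$.

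**Lemma 5:** *There is $s_0>0$ with the following property. Let the rewards have long-run mean $\phi\in[0.55,0.75]$. Suppose that $|F_n-f|\le s$ eventually, where $f\in[\kappa(1),1]$ and $0<s\le s_0$. Then*
$$\beta\le0.01,\qquad|f-g(\phi)|=O(s),\qquad|A_n-\phi|=O(s)\ \text{ eventually}.$$

*Proof:* For a bounded sequence $x_n$, define $\bar x_n=\lambda\bar x_{n-1}+\beta x_n$, with any initial value. Summing this recursion shows that the running means of $x$ and $\bar x$ differ by $o(1)$. In particular, $p$ and $\bar p$ have long-run mean $\phi$. We decrease $s_0$ whenever necessary.

*Step 1: $\limsup\epsilon_n\ge1/4$.* Suppose first that $p_n>1/2$ eventually. Then $e_n\ge1-p_{n-1}$ eventually. The running means of $\epsilon$ thus have lower limit at least $1-\phi\ge1/4$.

Otherwise, since $\phi>1/2$, we have $p_{n-1}>1/2\ge p_n$ infinitely often. At these times $r_n=0$, and
$$w_n/\lambda=p_{n-1}(1-p_n)\ge1/4.$$
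Equation (6) gives $\liminf v_n\ge0$, which proves the claim.

*Step 2: the error is nearly constant.* This step is a discrete Landau-type inequality. Define $\epsilon^*\in[0.2,1]$ by $\kappa(\epsilon^*)=\min\{f,\kappa(0.2)\}$. Let $0<\rho\le0.01$, and suppose that $\epsilon_n\ge\epsilon^*+\rho$ at a large time $n$.

The error changes by at most $\beta$ per update. It therefore stays at least $\epsilon^*+\rho/2$ for $j=\lceil\rho/(2\beta)\rceil$ consecutive updates. During these updates, $\kappa\le f-c\rho$ for a constant $c>0$. Since $1-\lambda^j\ge1-\exp(-\rho/2)\ge\rho/4$, equation (3) gives
$$-s\le F_{n+j-1}-f\le s-c\rho^2/4.$$
Fix $\rho=C\sqrt s$ with $C$ so large that this is impossible. Then $\epsilon_n<\epsilon^*+\rho$ eventually.

Step 1 now gives $\epsilon^*\ge0.24$, and hence $\kappa(\epsilon^*)=f$. The same argument with reversed inequalities excludes $\epsilon_n\le\epsilon^*-\rho$. Thus

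$$|\epsilon_n-\epsilon^*|\le\rho\quad\text{eventually}.\tag{13}$$

*Step 3: the learning rate is small.* By (2) and (13), $|e_n-\epsilon^*|\le2\rho/\beta$ eventually. Since $\phi>1/2$, we have $r_n=r_{n+1}=1$ infinitely often. At these times $e_{n+1}=\lambda e_n$, so
$$\beta\epsilon^*-2\rho\le\beta e_n=e_n-e_{n+1}\le4\rho/\beta.$$
It follows that $\beta^2\le25\rho$. Hence $\beta\le0.01$.

*Step 4: the prediction is nearly constant.* By (7) and (13),
$$\Bigl|v_n-\frac{\lambda\epsilon^*}{1+\lambda}\Bigr|\le\rho+o(1).$$
Since $w_n=\lambda(\epsilon_n-v_n)$, we obtain $|w_n-\epsilon^*/\gamma|\le3\rho$ eventually. Thus $(p_n-1/2)^2=1/4-w_n$ eventually stays in an interval of length $6\rho$.

We have $p_n\ge0.549$ infinitely often. For small $s_0$, it follows that $|p_n-1/2|\ge0.04$ eventually. The steps of $p_n$ have size at most $0.01$, so $p_n\ge0.54$ eventually. Hence $p_n$ eventually stays in an interval of length $6\rho/0.08$. Its long-run mean is $\phi$, so

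$$(p_n-\phi)^2=O(s)\quad\text{eventually}.\tag{14}$$

*Step 5: averaging improves $\sqrt s$ to $s$.* All estimates in this step hold eventually. By (13) and Taylor's theorem,
$$\kappa(\epsilon_n)=f+\kappa'(\epsilon^*)(\epsilon_n-\epsilon^*)+O(s).$$
Apply the averaging operation to both sides. The left side becomes $F_n=f+O(s)$. Since $|\kappa'(\epsilon^*)|$ is bounded below, $\bar\epsilon_n=\epsilon^*+O(s)$.

Equation (7) and the relation $w_n=\lambda(\epsilon_n-v_n)$ are linear with constant coefficients. The averaged sequences therefore satisfy them up to terms tending to zero. The first calculation of Step 4 now gives $\bar w_n=\epsilon^*/\gamma+O(s)$.

On the other hand,
$$w_n=\phi(1-\phi)+(1-2\phi)(p_n-\phi)-(p_n-\phi)^2.$$
Averaging this identity and using (14), we obtain
$$(1-2\phi)(\bar p_n-\phi)=\epsilon^*/\gamma-\phi(1-\phi)+O(s).$$
The left side has long-run mean zero. Hence $\epsilon^*=\gamma\phi(1-\phi)+O(s)$. Since $\gamma\phi(1-\phi)\in[0.375,0.5]$, this gives $|f-g(\phi)|=O(s)$. Since $|1-2\phi|\ge0.1$, it also gives $\bar p_n=\phi+O(s)$.

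Finally, apply the identity $\bar x_n-\lambda^L\bar x_{n-L}=\beta\sum_{i=0}^{L-1}\lambda^ix_{n-i}$ twice, using $p=\bar r$. The result is
$$\bar p_n-2\lambda^L\bar p_{n-L}+\lambda^{2L}\bar p_{n-2L}=(1-\lambda^L)^2A_n.$$
Since $\lambda^L\le\exp(-1)$, we conclude that $A_n=\phi+O(s)$. $\square$

Condition B concerns only the order of fitness values. The calibration rules convert it into the quantitative hypothesis of Lemma 5.

**Lemma 6:** *There is a constant $C_3$ with the following property. Let $\Delta$ be sufficiently small and $6M\ge1/\Delta$. Suppose that Condition B holds on $D_E$ for a fair schedule, a learning rate $\beta$, and a finite $\theta$. Then*
$$\beta\le0.01,\qquad\theta\ge\frac{\ln(1/\Delta)}{4\beta},$$
*and every test rule satisfies $|A_n-\phi|\le C_3\Delta$ eventually.*

*Proof:* For each rule, let $I\subseteq[\kappa(1),1]$ be the smallest closed interval that contains $F_n$ for all $n\ge\theta$ and all initial values. Varying $F_I$ shows that its length satisfies

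$$|I|\ge\lambda^\theta(1-\kappa(1))>0.\tag{15}$$

Rules with accuracies in $[0.55,0.75]$ are inaccurate, and fairness gives their rewards long-run mean $\phi$. If two such accuracies differ by at least $\Delta$, the corresponding intervals are ordered and share at most an endpoint.

Choose $\lfloor0.1/\Delta\rfloor$ calibration rules in this range whose accuracies are at least $\Delta$ apart. One of them has $|I|\le20\Delta$. Lemma 5 gives $\beta\le0.01$, so $|\ln\lambda|\le2\beta$. By (15), for small $\Delta$,
$$\theta\ge\frac1{2\beta}\ln\frac{1-\kappa(1)}{20\Delta}\ge\frac{\ln(1/\Delta)}{4\beta}.$$

Next, every rule with accuracy in $[0.55,0.75]$ satisfies

$$|f-g(\phi)|\le C_1|I|\qquad\text{for all }f\in I.\tag{16}$$

For $|I|\le s_0$, this follows from Lemma 5 with $s=|I|$. For longer intervals, it holds once $C_1\ge1/s_0$.

Take a test rule with accuracy $\phi_0$ and interval $I_0$. Put $J=\lfloor1/(40\Delta)\rfloor$. Choose calibration rules with accuracies $\phi_1,\dots,\phi_J\le0.75$ such that $\Delta\le\phi_j-\phi_{j-1}\le2\Delta$, and denote their intervals by $I_j$. The function $g$ is Lipschitz on this range, so $|g(\phi_j)-g(\phi_{j-1})|\le C_2\Delta$.

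Put $x_j=\max I_j-g(\phi_j)$. The order of the intervals gives

$$x_j\ge x_{j-1}-C_2\Delta+|I_j|.\tag{17}$$

Let $H=C_2+C_1(C_2+100)$, and suppose that $x_{j-1}\ge H\Delta$. By (17), $x_j\ge(H-C_2)\Delta$. By (16), $|I_j|\ge(C_2+100)\Delta$. Using (17) again, we obtain $x_j\ge x_{j-1}+100\Delta$.

Thus $x_0\ge H\Delta$ would imply $x_J\ge100J\Delta>1$, which is impossible. Hence $\max I_0\le g(\phi_0)+H\Delta$.

Now use decreasing accuracies, which remain at least $0.55$, and put $x_j=g(\phi_j)-\min I_j$. The same argument gives $\min I_0\ge g(\phi_0)-H\Delta$. Lemma 5 with $f=g(\phi_0)$ and $s=H\Delta$ completes the proof. $\square$

#### 6) THE EXACT ORDER AMONG INACCURATE RULES

**Theorem 3:** *Fix an integer $K\ge1$ and parameters $\delta,\alpha,\nu,\epsilon_0$ as in Section III-A. There are $\Delta_0,d_0>0$ such that the following hold for $d\ge d_0$ and $d^{-K}\le\Delta\le\Delta_0$.*

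*(i) Every problem has a fair schedule that satisfies Condition B with*
$$\beta=\Theta(\Delta^2/d),\qquad\theta=O\bigl(d\Delta^{-2}\log(1/\Delta)\bigr).$$

*(ii) There is a problem on which, for every fair schedule and every $\beta\in(0,1)$, Condition B with a finite $\theta$ implies*
$$\beta=O(\Delta^2/d),\qquad\theta=\Omega\bigl(d\Delta^{-2}\log(1/\Delta)\bigr).$$

*Proof:* (i) Use a schedule from Lemma 2. The weights $\beta\lambda^{j-1}$ form a probability distribution with mean $1/\beta$. By (8), Lemma 2(a), and Jensen's inequality,
$$|p_n-\phi|\le\lambda^n+\sqrt{2d\beta}.$$
Set $\beta=(c_0\Delta)^2/(2d)$ and apply Lemma 3.

(ii) Use the hard family with $\eta=(C_3+1)\Delta$. This is not circular, because $C_3$ depends only on $\alpha,\nu,\epsilon_0$. For small $\Delta_0$ and large $d_0$, the family is defined and $6M\ge1/\Delta$. Put
$$L_0=\Bigl\lfloor\frac M{36\ell2^\ell}\Bigr\rfloor=\Theta(d/\Delta^2).$$

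Suppose that every $D_E$ satisfies Condition B for some fair schedule, some finite $\theta$, and some $\beta$ with $L=\lceil1/\beta\rceil\le L_0$. There are finitely many test rules, so the estimate on $A_n$ in Lemma 6 holds for all of them after some step.

Let the summary of $E$ consist of the next $2^{\ell+1}L_0$ examples and the two integers
$$L\quad\text{and}\quad\bigl\lfloor4L|\ln\lambda|/\Delta\bigr\rfloor.$$
The examples have at most $m^{M/9}$ possibilities. Since $L|\ln\lambda|\le4$, the integers have at most $L_0(16/\Delta+1)\le97M^2\le m^{M/9}$ possibilities. Lemma 4 therefore applies.

Let $E,E'$ have the same summary, and let their learning rates be $1-\lambda$ and $1-\lambda'$. By (11), each orbit contains a rule $u$ that is updated at least $2L$ times within the recorded examples. At its last such update, $A_n$ uses the same rewards in both problems.

Moreover, $|\ln\lambda-\ln\lambda'|\le\Delta/(4L)$. The normalized weights in (12) thus differ by a factor of at most $\exp(\Delta/2)$, so the two averages differ by at most $\Delta$. Lemma 6 gives
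$$|\phi_E(u)-\phi_{E'}(u)|\le(2C_3+1)\Delta<2\eta.$$
This contradicts Lemma 4.

Hence there is a set $E$ for which Condition B under a fair schedule always forces $L>L_0$. On $D_E$, it forces $1/\beta>L_0$. Lemma 6 then gives $\theta\ge L_0\ln(1/\Delta)/4$. $\square$

### C. NUMERICAL EXPLANATION

The construction of Theorem 1 already matters at benchmark input lengths. For $d=135$ and $\delta=0.1$, it has $b=2$ and $a=31$. Every schedule and parameter setting then needs more than $124$ updates. The mean-field value for this case is $\theta_F=11$ [3]. For $\delta=0.001$, we have $b=8$ and $a=25$, so more than $6400$ updates are needed.

The constants in Theorems 2 and 3 are not optimized, and those theorems should be read asymptotically.

## IV. DISCUSSION

By Theorems 1 and 3, shuffling the data once is optimal up to a constant factor on the worst problem. This depends on having to rank all rules. For a fixed population, a designed order gives a better dependence on $\Delta$. The following proposition applies the balancing idea of [7], [8].

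**Proposition 1:** *Fix the parameters as in Section III-A, and let $\Delta\le1/2$. For any problem and any $N$ rules, some fair schedule and learning rate satisfy Condition B among these rules with $\theta=O(N\Delta^{-1}\log(1/\Delta))$.*

*Proof:* Associate a vector in $\mathbb R^N$ with each example. Its $j$th coordinate is $r-\phi_j$ if rule $j$ matches the example, where $r$ is the reward, and zero otherwise. These vectors have maximum norm at most $1$ and sum to zero.

Order them by the Steinitz lemma and repeat that order. Every interval sum of centered rewards then has absolute value at most $2N$. Equation (8) gives $|p_n-\phi|\le\lambda^n+2N\beta$. Apply Lemma 3 with $\beta=c_0\Delta/(2N)$. $\square$

Applying the proposition to all rules, of which there are at most $3^d$, shows that Theorem 3 needs some lower restriction on $\Delta$.

Our results do not contradict [3], whose theorems assume the mean-field equations. They have three consequences for the actual rewards, within the ranges of our theorems.

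- **The learning rate must depend on the input length.** For a fixed small $\Delta$, any learning rate independent of $d$ fails Condition B on some problem once $d$ is large. No fair order and no amount of training repairs this.

- **Tuning $\alpha$ and $\nu$ has limited value.** The list in Theorem 2 can contain all parameter settings that are describable with $cd/\Delta^2$ bits. Even problem-specific tuning at this precision saves at most a factor $O(\log(1/\Delta))$ in the worst case.

- **Low-quality rules are inherently more expensive.** Recognizing accurate rules has a cost linear in the inverse gap. Ranking rules with accuracies between $0.6$ and $0.7$ already has a quadratic cost. The difficulty observed numerically in [3] therefore also affects other update schemes.

These bounds concern a simultaneous guarantee for all rules. They are not lower bounds on the running time of XCS, which may succeed despite some incorrect comparisons.

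## V. CONCLUSION

We determined the order of the update time that the worst-case fitness guarantee of [3] requires under actual binary rewards and the best training order. Within the stated parameter ranges, it is $\Theta(d/\delta)$ between accurate and inaccurate rules. Among inaccurate rules, for a fixed accuracy function and fair schedules, it is $\Theta(d\Delta^{-2}\log(1/\Delta))$. Counting rewards achieves $O(d/\Delta^2)$, so in this setting the constant-rate fitness update loses exactly a logarithmic factor.

Two questions remain open. Our hard problems are subsets of $\{0,1\}^d$, and we do not know the corresponding cost for Boolean functions on the entire cube, such as the multiplexer. We also do not know whether the logarithmic factor survives when the schedule is unfair, or when $\alpha$, $\nu$, and $\epsilon_0$ vary with $d$ and $\Delta$.
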